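# On the limits of program independent piecewise linearization

Claude

*Autonomous unpublished manuscript*

Griewank's piecewise linearization approximates a function evaluated by smooth elementals and **abs**() to second order. It is Lipschitz continuous in the base point and obeys exact differentiation rules, but it depends on the evaluation program and not only on the function. We examine what is lost when this dependence is removed.

For the function $(u_+v-w^2)_+$, no family of piecewise linear models that respects its linear symmetries is both first order consistent and continuous in the base point. Hence no program independent piecewise linearization is stable and invariant under linear changes of $n\ge3$ variables. For scalar programs built from $+,-,*$ and **abs**() we obtain a full classification: given a group of linear maps containing the orthogonal ones, a stable, invariant and program independent linearization exists if and only if $n\le2$ or the group consists of similarities.

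The sum rule can be kept in one variable, but at exponential cost. Any program independent piecewise linearization that is linear in the function and retains the kink of each $|x-a|$ needs $2^{\Omega(l)}$ absolute values for some program of length $l$ that contains only one.

**Keywords:** piecewise linearization; algorithmic differentiation; linear invariance; stability; max-min representation; switching variables; lower bounds

## 1. Introduction and motivation

### 1.1 *A derivative of programs*

Griewank [4, Section 1.3] proposed to rate derivative concepts by criteria that include local fit, stability with respect to the base point, homogeneity and invariance under linear transformations. His piecewise linearization $\Delta F(\mathring x;\Delta x)$ meets all four. It also satisfies the sum, product and chain rules as identities.

These are statements about programs. At $\mathring x=0$ the program $|x^2-1|$ has the linearization $0$. The program $|x-1|\,|x+1|$ for the same function has the linearization $|\Delta x-1|+|\Delta x+1|-2$. This ambiguity is noted in [4, Section 3.5]. One would like to remove it, so that piecewise linearization becomes a derivative of the function, like the Jacobian. We ask how far this is possible, allowing any selection of models, whether or not it can be computed.

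### 1.2 *Results*

We call a selection of piecewise linear models that depends only on the function a *rule*. A rule is *stable* if it has the approximation and continuity properties of [4, Proposition 1]. Precise definitions follow in Section 2.

**Invariance on the domain fails.** For $n\ge3$ no stable rule is invariant under linear changes of variables. One program with two absolute values is responsible. The obstruction also applies to arbitrary uniformly continuous models and to quotients of piecewise linear functions with nonvanishing denominators (Proposition 1).

**This is sharp in the dimension and in the group.** For scalar programs built from $+,-,*$ and **abs**() we give an explicit stable rule that is invariant under similarities. For such programs in at most two variables we prove that an affinely invariant stable rule exists. This settles the question, on that class, for every group containing $O(n)$ (Corollary 1).

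**Invariance on the range is exponentially expensive.** A rule that commutes with all linear maps on the range is linear in the function. Suppose that it also retains the kink of each $|x-a|$. Then for every $k\ge2$ some univariate program of length at most $3k+5$ with one absolute value receives a model that needs at least $\sqrt{2^k/(8k)}$ absolute values (Proposition 5). Griewank's model needs one.

### 1.3 *Relation to earlier work*

The Bouligand derivative [12], conically active Jacobians [4,7] and lexicographic derivatives [9] are program independent. They are determined by the germ of the function at the base point, so they do not reflect nearby kinks. Griewank et al. [5] sharpened the estimates of [4] and pointed out the program dependence of the secant model.

The closest negative result known to us is due to Bolte and Pauwels [2]. They show that the gradients returned by standard algorithmic differentiation at kinks belong to programs rather than functions. That concerns the output of a particular algorithm, whereas our statements cover all choices of models.

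Section 4 adapts the two-point argument behind the max-min representation of piecewise linear functions [11,12]. The last step of Section 6 is a dimension count in the manner of Shoup and Smolensky [13]. Independent square roots were used for lower bounds by Heintz and Morgenstern [6].

## 2. Programs, rules and general assumptions

Norms are Euclidean and $z_+=\max(z,0)$. Piecewise linear functions are continuous and have finitely many affine pieces.

### 2.1 *Linearization of programs*

A *program* is a sequence of additions, subtractions, multiplications and absolute values, applied to variables, real constants and earlier results. Its *length* is the number of operations. Let $\mathcal A_n$ be the class of functions $F:\mathbb R^n\to\mathbb R$ that have a program. Our negative results carry over at once to larger libraries of elementals. The positive results are claimed for $\mathcal A_n$ only.

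Every $F\in\mathcal A_n$ is locally Lipschitz and semialgebraic. A *piece* of $F$ is a polynomial that agrees with $F$ on a nonempty open set. There are finitely many pieces, they depend only on $F$, and at each point $F$ agrees with at least one of them.

The linearization of a program at $\mathring x$ is defined by

$$\Delta(v\pm v')=\Delta v\pm\Delta v',\qquad \Delta(vv')=\mathring v\,\Delta v'+\mathring v'\Delta v,\qquad \Delta|v|=|\mathring v+\Delta v|-|\mathring v|. \tag{1}$$

A *family* is a function $M(\mathring x;\Delta x)$ that is piecewise linear in $\Delta x$. It is *stable for $F$* if every compact set $K$ admits a constant $\gamma$ such that

$$|F(x)-F(\mathring x)-M(\mathring x;x-\mathring x)|\le\gamma\|x-\mathring x\|^2, \tag{2}$$

$$|M(x;\Delta x)-M(\mathring x;\Delta x)|\le\gamma\|x-\mathring x\|(1+\|\Delta x\|) \tag{3}$$

for all $x,\mathring x\in K$ and $\Delta x\in\mathbb R^n$. By [4, Proposition 1], applying (1) to any program for $F$ yields a stable family.

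We will also use a weaker notion. We call $M$ *consistent* with $F$ if $M(\mathring x;\Delta x)=F(\mathring x+\Delta x)-F(\mathring x)+o(\|\Delta x\|)$ at each fixed $\mathring x$.

### 2.2 *Rules*

A *rule* $\Lambda$ assigns a family $\Lambda F$ to each function $F$ of some class. It is *stable* if each $\Lambda F$ is stable for $F$. For a subgroup $\mathcal G\subset GL(n)$, it is *$\mathcal G$-invariant* if

$$\Lambda[F\circ A](\mathring x;\Delta x)=\Lambda F(A\mathring x;A\Delta x)\qquad\text{for }A\in\mathcal G. \tag{4}$$

It is *fully $\mathcal G$-invariant* if, more generally,

$$\Lambda[cF\circ\alpha](\mathring x;\Delta x)=c\,\Lambda F(\alpha\mathring x;A\Delta x) \tag{5}$$

for all $c>0$ and all affine maps $\alpha$ with linear part $A\in\mathcal G$.

The product rule is easily seen to be out of reach. Applied to the identity $|x|\,x_+=x\,x_+$, it forces $|x|$ and $x$ to have the same model at every $\mathring x>0$. By (3) they then have the same model at $0$, which contradicts (2). We therefore concentrate on linear transformations.

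### 2.3 *Functions with a canonical program*

We call $F$ *simple* if

$$F=p+\sum_i g_i|z_i| \tag{6}$$

with polynomials $p,g_i,z_i$, where the $z_i$ are irreducible over $\mathbb R$, change sign and are pairwise nonproportional. Applying (1) to (6) gives

$$\Lambda F(\mathring x;\Delta x)=\nabla p^\top\Delta x+\sum_i\Big[|z_i|\,\nabla g_i^\top\Delta x+g_i\big(|z_i+\nabla z_i^\top\Delta x|-|z_i|\big)\Big], \tag{7}$$

with all polynomials evaluated at $\mathring x$.

**Lemma 1** Linearization of simple functions. *Formula (7) defines a stable, fully $GL(n)$-invariant rule on the simple functions, and this rule is linear in $F$. Every $F\in\mathcal A_1$ is simple.*

*Proof* Suppose the right side of (6) vanishes identically. A polynomial vanishing on all real zeros of an irreducible, sign changing polynomial is divisible by it [1, Theorem 4.5.1]. Hence $z_i$ has a zero at which $\nabla z_i$ and all other $z_j$ are nonzero. On the two sides of $\{z_i=0\}$ near that point, (6) is given by polynomials that differ by $2g_iz_i$. Thus $g_i=0$ for all $i$, and then $p=0$.

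It follows that (6) is unique up to order, zero terms and replacements of $(g_i,z_i)$ by $(g_i/|\lambda|,\lambda z_i)$. None of these changes (7), so (7) is a rule. It is stable because it comes from a program. Linearity and (5) can be read off the formula.

For $n=1$, the difference of the two pieces meeting at a breakpoint $t_i$ has the form $2g_i(x)(x-t_i)$. Then $F-\sum_i g_i|x-t_i|$ is a polynomial. ■

#### 2.3.1 *Paper organization*

Section 3 presents the example in three variables. Sections 4 and 5 construct invariant rules for similarities and in the plane, and derive the classification. Section 6 proves the lower bound for linear rules. Section 7 summarizes the results and lists open questions.

## 3. An obstruction to invariance in three variables

### 3.1 *The determinant on the definite cone*

For $x=(u,v,w)$ let

$$F(x)=(u_+v-w^2)_+. \tag{8}$$

This is the determinant of $\begin{pmatrix}u&w\\w&v\end{pmatrix}$ when that matrix is positive definite, and zero otherwise. For $t>0$ and $\sigma\in\mathbb R$ consider

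$$B_t(u,v,w)=(tu,\ v/t,\ w),\qquad N_\sigma(u,v,w)=(u+2\sigma w+\sigma^2v,\ v,\ w+\sigma v).$$

These maps have determinant one, and $N_\sigma^{-1}=N_{-\sigma}$. They preserve $uv-w^2$ and the sign of $v$, and hence they preserve $F$. An $SL(3)$-invariant rule must therefore assign to $F$ a family with

$$M(A\mathring x;A\Delta x)=M(\mathring x;\Delta x)\qquad\text{for all }A\in\{B_t,N_\sigma\}. \tag{9}$$

**Proposition 1** Invariance excludes stability. *Let $M:\mathbb R^3\times\mathbb R^3\to\mathbb R$ satisfy (9). Suppose each $M(\mathring x;\cdot)$ is uniformly continuous, or is a quotient of piecewise linear functions with nonvanishing denominator. Then the following holds for the function (8).*

(i) *For every $h\in(0,1]$ there are $\mathring x$ and $\Delta x$ with $\|\mathring x\|\le2$, $\|\Delta x\|=h$ and*
$$|F(\mathring x+\Delta x)-F(\mathring x)-M(\mathring x;\Delta x)|\ge h/4.$$

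(ii) *If $M$ is consistent with $F$, then $M(\cdot\,;\Delta x)$ is discontinuous for some fixed $\Delta x$.*

*Proof* Fix $\varepsilon>0$ and put $p=(0,0,\varepsilon)$. Since $B_tp=p$, the model $P=M(p;\cdot)$ satisfies $P\circ B_t=P$. We claim that $P(u,v,w)=\varphi(w)$ for some function $\varphi$.

Letting $t\to0$ in $P(u,0,w)=P(tu,0,w)$ gives $P(u,0,w)=P(0,0,w)$. If $P$ is uniformly continuous, then

$$P(u,v,w)-P(0,0,w)=P(tu,v/t,w)-P(tu,0,w)\longrightarrow0\qquad(t\to\infty),$$

which proves the claim. In the quotient case, $P$ is a ratio of affine functions on each of finitely many polyhedra. It is constant along the hyperbolic orbits of $B_t$. Level sets of such a ratio are flat, and an arc of such a hyperbola spans a plane $w=\text{const}$. So $P$ is independent of $u$ and $v$ on each polyhedron with interior, and the claim follows by continuity.

Now let $\sigma=1/(2\varepsilon)$, so that $N_{\pm\sigma}p=(\pm1,0,\varepsilon)$. By (9),

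$$M\big((\pm1,0,\varepsilon);\Delta x\big)=P(N_{\mp\sigma}\Delta x)=\varphi(\Delta w\mp\sigma\Delta v).$$

In particular, for all $h>0$,

$$M\big((1,0,\varepsilon);(0,h,0)\big)=M\big((-1,0,\varepsilon);(0,-h,0)\big). \tag{10}$$

The corresponding increments of $F$ are $(h-\varepsilon^2)_+$ and $0$. Choosing $\varepsilon^2=h/2$ proves (i).

If $M$ is continuous in the base point, then (10) also holds at $\varepsilon=0$. Consistency makes its left side $h+o(h)$ and its right side $o(h)$. This proves (ii). ■

For $n>3$ we regard (8) as a function of the first three coordinates and restrict base points and increments to $\mathbb R^3\times\{0\}$. Thus no $SL(n)$-invariant rule on $\mathcal A_n$ is stable when $n\ge3$.

The geometric reason is that $F$ has a kink on one half of the cone $uv=w^2$ and none on the other half. The symmetries of $F$ move an exterior point close to the first half to an exterior point close to the second. The program (8) tells the halves apart by means of the plane $u=0$, but the function does not single out any such plane.

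### 3.2 *Perturbations of the example*

One might hope to escape by excluding functions with noncompact symmetry groups. The functions $F_j=F+\|x\|^4/j$, for instance, have only orthogonal linear symmetries. The obstruction then reappears in the constants.

**Proposition 2** No uniform constants near the example. *Let $\Lambda$ be an $SL(3)$-invariant rule on a class that is closed under composition with $SL(3)$. Suppose the class contains a sequence $F_j$ converging locally uniformly to (8). Then there is no constant $C$ with the following property: for each $A\in\{B_t,N_\sigma\}$ and all sufficiently large $j$, depending on $A$, the models of $F_j\circ A$ at base points of norm at most $2$ are $C$-Lipschitz in $\Delta x$ and have error at most $C\|\Delta x\|^2$ for $\|\Delta x\|\le1$.*

*Proof* Suppose $C$ exists. Take $p$ and $\sigma$ as above, with $h=2\varepsilon^2\le1$, and put $P_j=\Lambda F_j(p;\cdot)$. By (4), the model of $F_j\circ A$ at $A^{-1}p$ is $P_j\circ A$.

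Taking $A=B_1=I$, we see that a subsequence of the $P_j$ converges locally uniformly to some $P$. Every $P\circ B_t$ is $C$-Lipschitz. So $P$ has Lipschitz constant $C/t$ in $u$ and $Ct$ in $v$ for all $t>0$, and hence $P=\varphi(w)$.

The error bounds for $A=N_{\mp\sigma}$ and $\Delta x=(0,\pm h,0)$ give, in the limit,

$$|h/2-\varphi(-\sigma h)|\le Ch^2,\qquad |\varphi(-\sigma h)|\le Ch^2.$$

These are incompatible for small $h$. ■

By contrast, the linearizations (1) of the programs $(u_+v-w^2)_++\|Ax\|^4/j$ do admit such a constant.

## 4. A stable rule invariant under similarities

A *similarity* is a positive multiple of an orthogonal matrix. We show that a Euclidean structure on the domain can take the place of the program. Let $f_1,\dots,f_k$ be the pieces of $F\in\mathcal A_n$.

**Lemma 2** Two-point comparison. *If all $\|\nabla^2f_i\|$ are at most $\mu$ on the segment $[y,z]$, then some $i$ satisfies*

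$$f_i(y)\ge F(y),\qquad f_i(z)\le F(z)+\mu\|z-y\|^2.$$

*Proof* Put $m=\mu\|z-y\|^2$ and parametrize the segment by $t\in[0,1]$. Add $mt^2/2$ and a common affine function to the restrictions of $F$ and the $f_i$. In this way we obtain $h$ and $h_i$ with $h(0)=h(1)=0$ and $0\le h_i''\le2m$.

There are $t_0$ and $i$ with $h_i(t_0)=0$ and $h_i'(t_0)\le0$. Indeed, if the right derivative of $h$ at $0$ is nonpositive, take $t_0=0$ and a piece active to its right. Otherwise take the first positive zero of $h$ and a piece active to its left. Convexity gives $h_i(0)\ge0$, and Taylor's formula gives $h_i(1)\le m$. ■

If all pieces are affine, we set $\Lambda F(\mathring x;\Delta x)=F(\mathring x+\Delta x)-F(\mathring x)$. Otherwise define

$$\mu(\mathring x,r)=\max_i\max_{\|e\|\le r}\|\nabla^2f_i(\mathring x+e)\|,\qquad \omega(\mathring x;\Delta x)=5\,\mu(\mathring x,\|\Delta x\|)\,\|\Delta x\|^2.$$

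Let $\ell_i(\mathring x;\Delta x)=f_i(\mathring x)+\nabla f_i(\mathring x)^\top\Delta x$. For nonempty $S\subset\{1,\dots,k\}$ put $\ell_S=\min_{i\in S}\ell_i$ and

$$c_S(\mathring x)=\sup_{\Delta x}\big[\ell_S(\mathring x;\Delta x)-F(\mathring x+\Delta x)-\omega(\mathring x;\Delta x)\big]_+.$$

We lower each $\ell_S$ until it lies below $F+\omega$, and take the upper envelope:

$$\Lambda F(\mathring x;\Delta x)=\max_S\big[\ell_S(\mathring x;\Delta x)-c_S(\mathring x)\big]-F(\mathring x). \tag{11}$$

**Proposition 3** Euclidean linearization. *This rule on $\mathcal A_n$ is stable and fully invariant under the group of similarities. Each model involves at most $k2^k$ affine functions.*

*Proof* The case of affine pieces is immediate, so assume that some piece is not affine. The bound on the number of affine functions follows from (11).

*Invariance.* The pieces of $cF\circ\alpha$ are the $cf_i\circ\alpha$. If $A$ is a similarity, then the $\ell_i$ and $\omega$ transform as in (5). Hence so do the $c_S$ and (11).

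*Continuity.* Let $\mathring x$ range over a compact set and write $r=\|\Delta x\|$. There is $\mu_0>0$ with $\mu(\mathring x,r)\ge\mu_0$ for all large $r$. Taylor's formula gives

$$|f_i(\mathring x+\Delta x)-\ell_i(\mathring x;\Delta x)|\le\omega(\mathring x;\Delta x)/10. \tag{12}$$

So for large $r$ the expression in the bracket defining $c_S$ is at most $C(1+r)-4\mu_0r^2<0$. The supremum can therefore be restricted to a fixed ball. On that ball the expression is Lipschitz in $\mathring x$, uniformly in $\Delta x$. Thus $c_S$ is finite and Lipschitz. The $\ell_i$ satisfy (3), and hence so does (11).

*Approximation.* Fix $\mathring x$ and regard $\ell_i$ and $\omega$ as functions of $x=\mathring x+\Delta x$. By construction $F(\mathring x)+\Lambda F\le F+\omega$. For the opposite bound at a point $y$, take

$$S=\{i:\ell_i(y)\ge F(y)-\omega(y)\}.$$

This set is nonempty by (12), and it suffices to show that $c_S=0$. Let $z$ be arbitrary.

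If $\|y-\mathring x\|\le\|z-\mathring x\|$, Lemma 2 yields $i$ with $f_i(y)\ge F(y)$ and $f_i(z)\le F(z)+\frac45\omega(z)$. Otherwise we apply the lemma to $-F$ with $y$ and $z$ exchanged. This yields $i$ with $f_i(z)\le F(z)$ and $f_i(y)\ge F(y)-\frac45\omega(y)$.

In both cases (12) shows that $i\in S$ and $\ell_i(z)\le F(z)+\omega(z)$. Hence $c_S=0$. The error of (11) is therefore at most $\omega$, which proves (2). ■

## 5. Invariance in the plane and classification

### 5.1 *Two variables*

**Proposition 4** Affinely invariant linearization for $n\le2$. *There is a stable, fully $GL(n)$-invariant rule on $\mathcal A_n$ for $n=1,2$.*

*Proof* Lemma 1 covers $n=1$, so let $n=2$.

*Reduction to symmetries.* The pairs $(\alpha,c)$ act on functions by $F\mapsto cF\circ\alpha$ and on families as in (5). This action preserves stability. Choose one function $F$ in each orbit, and let $\mathcal S$ be its stabilizer. It suffices to find a stable family for $F$ that is fixed by $\mathcal S$, since it can then be transported unambiguously along the orbit. By Lemma 1 we may assume that $F$ is not simple.

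Write $(\alpha,c)$ as a block diagonal $4\times4$ matrix. Then $\mathcal S$ is a closed semialgebraic matrix group, so it has finitely many components. We only need a family fixed by the identity component $\mathcal S^0$, because averaging over the finitely many cosets preserves piecewise linearity and stability. If $\mathcal S^0$ is trivial, any program will do. Note that $\mathcal S^0$ fixes every piece of $F$, since it is connected and permutes them.

The group $\mathcal S$ has the same dimension, and hence the same Lie algebra $\mathfrak s$, as its Zariski closure. We use the real Jordan decomposition for algebraic groups [8, Chapter 4]. It writes every element of $\mathfrak s$ as a sum of three elements of $\mathfrak s$: one nilpotent, one semisimple with imaginary eigenvalues, and one diagonalizable over $\mathbb R$.

*Nilpotent and imaginary elements.* Suppose $\mathfrak s$ contains a nonzero element of one of the first two kinds. It generates a group with $c=1$. In suitable affine coordinates $(x,y)$ its vector field is a multiple of

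$$\partial_x,\qquad y\partial_x,\qquad y\partial_x+\partial_y\qquad\text{or}\qquad x\partial_y-y\partial_x.$$

Accordingly $F=\varphi(\rho)$, where $\rho$ is $y$, $y$, $x-y^2/2$ or $x^2+y^2$. The pieces of $F$ are polynomials in $\rho$. So $\varphi$ is continuous and piecewise polynomial, with finitely many breakpoints $t_i$ in the interior of the range of $\rho$. As in Lemma 1,

$$F=p(\rho)+\sum_i g_i(\rho)\,|\rho-t_i|.$$

The $\rho-t_i$ are irreducible and change sign. Thus $F$ is simple, contrary to our assumption.

*Diagonal groups.* All elements of $\mathfrak s$ are therefore diagonalizable over $\mathbb R$, and so are the operators $\operatorname{ad}X$ on $\mathfrak s$. A relation $[X,Y]=\lambda Y$ with $\lambda\ne0$ would make $Y$ nilpotent. Hence $\mathfrak s$ is abelian and can be diagonalized simultaneously. In suitable affine coordinates $\mathcal S^0$ acts by positive diagonal matrices.

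We claim that on each closed quadrant

$$F=q_0+\sum_{i=1}^r g_i\,(z_i)_+, \tag{13}$$

where $q_0$ and the $g_iz_i$ are polynomials fixed by $\mathcal S^0$, and each $z_i$ is a polynomial that $\mathcal S^0$ multiplies by positive scalars.

It is enough to treat the positive quadrant. If $\dim\mathcal S^0=2$, the group is transitive on its interior, so $F$ is a single piece there. Otherwise $\mathcal S^0$ acts by $\operatorname{diag}(e^{at},e^{bt})$. The set where $F$ is not locally polynomial is invariant, semialgebraic and has empty interior. One of the lines $x=1$ and $y=1$ crosses every orbit in the open quadrant once, so there this set consists of finitely many orbits. They separate regions on which $F$ equals pieces $q_0,\dots,q_r$.

The nonzero polynomial $q_i-q_{i-1}$ vanishes on the $i$th orbit. So if $r\ge1$, two distinct monomials have the same weight, and we may take $a,b$ to be coprime integers. Write $y^ax^{-b}=m_1/m_2$ with coprime monomials, and number the orbits by increasing values $\tau_i$ of this ratio. The $i$th orbit is the zero set in the open quadrant of the irreducible binomial $z_i=m_1-\tau_im_2$. By Bézout's theorem $q_i-q_{i-1}=g_iz_i$. This proves (13).

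Finally put $x^+=\max(x,0)$ and $x^-=\min(x,0)$, and likewise for $y$. Then

$$F(x,y)=\sum_{\sigma,\sigma'\in\{+,-\}}F(x^\sigma,y^{\sigma'})-\sum_\sigma F(x^\sigma,0)-\sum_{\sigma'}F(0,y^{\sigma'})+F(0,0).$$

Substituting (13) into each term gives a program for $F$. An element of $\mathcal S^0$ multiplies $x^\pm$, $y^\pm$ and each polynomial block of this program by a positive scalar. The recurrences (1) commute with such scalings, and they give the ordinary differential on each polynomial block. The resulting stable family is therefore fixed by $\mathcal S^0$. ■

### 5.2 *Groups containing the orthogonal group*

**Corollary 1** Classification. *Let $\mathcal G$ be a group with $O(n)\subset\mathcal G\subset GL(n)$. A stable $\mathcal G$-invariant rule on $\mathcal A_n$ exists if and only if $n\le2$ or $\mathcal G$ consists of similarities. In these cases it can be chosen fully $\mathcal G$-invariant.*

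*Proof* Existence follows from Propositions 3 and 4. By Proposition 1 it remains to show that $\mathcal G\supset SL(n)$ as soon as $\mathcal G$ contains a matrix that is not a similarity. This is essentially the maximality theorem of Brauer and Noll [3,10], and we recall an argument.

By the singular value decomposition, $\mathcal G$ contains a positive diagonal matrix with $\lambda=D_{11}/D_{22}>1$. Its commutator with the exchange of the first two coordinates is $E=\operatorname{diag}(\lambda,1/\lambda,1,\dots,1)$. As $R$ runs through the rotations of these two coordinates, the largest singular value of $ERE$ takes all values in $[1,\lambda^2]$.

Hence $\mathcal G$ contains $\operatorname{diag}(t,1/t,1,\dots,1)$ for these $t$, and thus for all $t>0$. Conjugating by permutations and multiplying gives all positive diagonal matrices of determinant one. Another singular value decomposition gives $SL(n)$. ■

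## 6. The cost of the sum rule

Suppose a rule for vector functions commutes with all linear maps on the range, as the linearization of programs does. Applying the maps $\mathbb R^2\to\mathbb R$ shows that $\Lambda F$ is linear in the scalar function $F$. Lemma 1 provides a stable linear rule on $\mathcal A_1$. It needs the factorization of the arguments of **abs**(), and its models can have a kink at every one of their zeros. We show that this growth cannot be avoided.

Fix any base point and write $LF(x)=\Lambda F(\mathring x;x-\mathring x)$. Besides linearity we assume only that

$$L\,|\cdot-a|\ \text{ has a kink at } a,\qquad\text{for every }a\in\mathbb R. \tag{14}$$

This holds whenever the rule reproduces the functions $|x-a|$, as (1) does. It also holds for every stable rule that satisfies (5) for translations and dilations. Indeed, for $F=|x|$ such a rule gives

$$\Lambda F(\mathring x;\Delta x)=\varepsilon^{-1}\Lambda F(\varepsilon\mathring x;\varepsilon\Delta x)=|\mathring x+\Delta x|-|\mathring x|+O(\varepsilon)\qquad(\varepsilon\to0).$$

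We call a program *piecewise linear* if all its multiplications are by constants.

**Proposition 5** Exponential size of linear rules. *Let $L$ be a linear map from $\mathcal A_1$ to the piecewise linear functions that satisfies (14). For every $k\ge2$ there is a function $F$, with a program of length at most $3k+5$ containing one absolute value, such that*

(i) *$LF$ has at least $2^k$ kinks;*

(ii) *every piecewise linear program for $LF$, with arbitrary real constants, contains at least $\sqrt{2^k/(8k)}$ absolute values.*

*Proof* Put $d=2^k$, and let $\Pi_D$ denote the polynomials of degree at most $D$. Let $J_b(F)$ be the jump of the slope of $LF$ at $b$. This is a linear functional of $F$.

The powers $(x-t)^D$ span $\Pi_D$. Consequently, finitely many nonzero linear functionals on $\Pi_D$ are all nonzero on $(x-t)^D$, except for finitely many $t$. We use this fact twice.

*Step 1: the possible kinks.* Let $K_a$ be the set of all kinks of the functions $L[g\,|x-a|]$ with $g\in\Pi_{2d}$. Let $K_\infty$ be the set of all kinks of the $Lg$ with $g\in\Pi_{2d}$. These sets are finite by linearity.

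Suppose some $K_a$ has at least $2^d$ elements. Then $F=(x-t)^{2d}|x-a|$ has, for suitable $t$, a model with that many kinks. This $F$ has a program of length $k+5$. A univariate piecewise linear program with $s$ absolute values has at most $2^s$ intervals of linearity, so $s\ge d$ and we are done. From now on assume $|K_a|<2^d$ for all $a$.

*Step 2: a polynomial with many zeros.* Let $T$ be the $(k-1)$-fold iterate of $y\mapsto y^2-2$. This scaled Chebyshev polynomial has $m=d/2$ distinct algebraic zeros $r_1,\dots,r_m$ in $(-2,2)$. Thus $z_0(x)=T(x^2-\pi)$ has the $d$ simple real zeros $\pm\sqrt{\pi+r_j}$. Denote them by $c_1<\dots<c_d$.

For $\alpha\in\mathbb R$ and $\beta>0$, the polynomial $z(x)=z_0((x-\alpha)/\beta)$ has the zeros $a_i=\alpha+\beta c_i$. Away from them, $\operatorname{sign}z=1+\sum_i(-1)^i\operatorname{sign}(x-a_i)$. Hence

$$g|z|=gz+\sum_{i=1}^d(-1)^i\frac{gz}{x-a_i}\,|x-a_i|\qquad\text{for }g\in\Pi_d. \tag{15}$$

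We will choose $\alpha$ and $\beta$ so that the $i$th term contributes a kink at $a_i$ which no other term cancels.

*Step 3: avoiding cancellation.* For given $i$ and $a$ put

$$q_\beta(x)=\prod_{j\ne i}\big(x-a-\beta(c_j-c_i)\big).$$

Call $\beta>0$ *bad for $(i,a)$* if

(a) $q_\beta$ has a zero in $K_a$, or

(b) $J_a(g\,q_\beta\,|x-a|)=0$ for all $g\in\Pi_d$.

At most $d2^d$ values of $\beta$ satisfy (a). If $\beta$ and $\beta'$ both satisfy (b), then $q_\beta$ and $q_{\beta'}$ have a common zero. Otherwise $gq_\beta+g'q_{\beta'}=1$ for some $g,g'\in\Pi_d$, and $J_a(|x-a|)=0$ would contradict (14). So $\beta'/\beta$ is one of the ratios $(c_j-c_i)/(c_{j'}-c_i)$. Altogether at most $E=d2^d+d^2$ values are bad for $(i,a)$.

Let $B=\{1,\dots,2dE+1\}$. Choose a finite nonempty set $X\subset\mathbb R$ such that

$$Y=\{\alpha+\beta c_i:\ \alpha\in X,\ \beta\in B,\ 1\le i\le d\}$$

has at most $2|X|$ elements and avoids $K_\infty$. A large box in the free abelian group generated by the $c_i$, translated far to the right, has these properties.

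For each $i$ the map $(\alpha,\beta)\mapsto(\alpha+\beta c_i,\beta)$ is injective. So the number of pairs $(\alpha,\beta)\in X\times B$ for which $\beta$ is bad for some $(i,a_i)$ is at most $dE|Y|<|X||B|$. Fix one of the remaining pairs.

Since (a) fails for every index, $a_i\notin K_{a_j}$ for $j\ne i$. Also $a_i\notin K_\infty$. Therefore only the $i$th term of the sum in (15) contributes to $J_{a_i}(g|z|)$. Since (b) fails, this is a nonzero functional of $g\in\Pi_d$. For suitable $t$, the model of

$$F=(x-t)^d\,|z(x)|$$

thus has a kink at every $a_i$. By repeated squaring $F$ has a program of length $3k+5$ with one absolute value. This proves (i).

*Step 4: counting absolute values.* Take a piecewise linear program for $LF$ with $s$ absolute values and substitute $x=\alpha+\beta\xi$. The arguments of the absolute values have the form

$$u_j=b_j+e_j\xi+\sum_{i<j}l_{ij}|u_i|,\qquad j=1,\dots,s.$$

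The output is an affine function of $\xi$ and the $|u_j|$. Collect the coefficients $b_j,e_j,l_{ij}$, at most $2s^2$ in number, in a vector $\theta$.

Let $c$ be a kink of the output, and take the first $j$ for which $|u_j|$ is not affine near $c$. Then $u_j$ is affine near $c$, vanishes there and has nonzero slope. Fixing the signs of the earlier $u_i$ just to the right of $c$ shows that $c=P(\theta)/Q(\theta)$. Here $P$ and $Q$ are integer polynomials of degree at most $s$, and $Q(\theta)\ne0$. In particular,

$$\sqrt{\pi+r_j}=P_j(\theta)/Q_j(\theta),\qquad j=1,\dots,m.$$

Since $\pi$ is transcendental, no nonempty product of distinct numbers $\pi+r_j$ is a square in $\mathbb Q(r_1,\dots,r_m)(\pi)$. By Kummer theory, the $2^m$ products of subsets of their square roots are linearly independent over $\mathbb Q$. So are the numbers

$$\prod_{j\in I}P_j(\theta)\prod_{j\notin I}Q_j(\theta),\qquad I\subset\{1,\dots,m\}.$$

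These lie in the rational span of the monomials in $\theta$ of degree at most $sm$. Therefore

$$2^m\le(sm+1)^{2s^2}.$$

If $s<m$, then $sm+1\le m^2$, and taking logarithms gives $m\le4ks^2$. This inequality also holds if $s\ge m$. With $m=2^{k-1}$ it proves (ii). ■

For the functions used in this proof, the rule of Lemma 1 produces at most $2^k$ kinks. The linearization (1) of their programs produces at most one.

## 7. Summary, conclusions and outlook

In three or more variables, a derivative concept cannot be at once piecewise linear, stable, linearly invariant and program independent. On $\mathcal A_n$ any three of these properties can be had. Griewank's linearization gives up program independence, and the Bouligand derivative gives up stability. The rule (11) restricts invariance to similarities. The exact increment of $F$ gives up piecewise linearity, and it satisfies (3) for bounded $\Delta x$.

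The program also matters for efficiency. Already in one variable, a program independent model that obeys the sum rule and retains the kinks of the functions $|x-a|$ can be exponentially larger than the program itself.

The rules of Sections 4 and 5 show that the obstruction is sharp, and we make no claim that they can be evaluated efficiently. We have not extended them to transcendental elementals. We also do not know whether a stable rule can be invariant under independent rescalings of $n\ge3$ variables. The maps $B_t$ and $N_\sigma$ are simultaneously triangular, so invariance under triangular changes of variables is already impossible.

## References

[1] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[2] J. Bolte and E. Pauwels, *A mathematical model for automatic differentiation in machine learning*, in *Advances in Neural Information Processing Systems 33*, 2020.

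[3] R. Brauer, *On the relation between the orthogonal group and the unimodular group*, Arch. Ration. Mech. Anal. 18 (1965), pp. 97–99.

[4] A. Griewank, *On stable piecewise linearization and generalized algorithmic differentiation*, Optim. Methods Softw. 28 (2013), pp. 1139–1178.

[5] A. Griewank, T. Streubel, L. Lehmann, M. Radons, and R. Hasenfelder, *Piecewise linear secant approximation via algorithmic piecewise differentiation*, Optim. Methods Softw. 33 (2018), arXiv:1701.04368.

[6] J. Heintz and J. Morgenstern, *On the intrinsic complexity of elimination theory*, J. Complexity 9 (1993), pp. 471–498.

[7] K. Khan and P. Barton, *Evaluating an element of the Clarke generalized Jacobian of a composite piecewise differentiable function*, ACM Trans. Math. Software 39(4) (2013).

[8] D.W. Morris, *Ratner's Theorems on Unipotent Flows*, University of Chicago Press, Chicago, 2005.

[9] Y. Nesterov, *Lexicographic differentiation of nonsmooth functions*, Math. Program. 104 (2005), pp. 669–700.

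[10] W. Noll, *Proof of the maximality of the orthogonal group in the unimodular group*, Arch. Ration. Mech. Anal. 18 (1965), pp. 100–102.

[11] S. Ovchinnikov, *Max-min representation of piecewise linear functions*, Beiträge Algebra Geom. 43 (2002), pp. 297–302.

[12] S. Scholtes, *Introduction to Piecewise Differentiable Equations*, Springer, 2012.

[13] V. Shoup and R. Smolensky, *Lower bounds for polynomial evaluation and interpolation problems*, Comput. Complexity 6 (1996/97), pp. 301–311.
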